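\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Periodicity and Decidability in\\ Pinwheel Scheduling with Real Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pinwheel scheduling with real periods, one task is performed each day, and task $i$ must appear at least $l$ times in every block of $\lceil la_i\rceil$ days, for every $l$. With integer periods, a finite state graph decides schedulability and supplies a periodic schedule. With irrational periods there are infinitely many states, and a periodic schedule need not exist. We prove, for any number of tasks and any density, that a schedulable instance has a periodic valid schedule unless two of its periods are irrational and satisfy $m/a_i+n/a_j=1$ for positive integers $m$ and $n$. Every such pair of values occurs in a schedulable instance with no periodic valid schedule. Even in this exceptional case, a schedulable instance has a valid schedule that a finite automaton produces from a single Sturmian word. The proof shows that schedulability is decidable for real algebraic periods, and that the frequency vectors of the minimal schedulable instances lie on countably many rational line segments. For a fixed number of tasks with bounded periods, we also show that finitely many periodic schedules serve all schedulable instances whose frequency vectors keep a fixed distance from an explicit finite family of hyperplanes.
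\end{abstract}

\section{Introduction}

Write $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. An \emph{instance} of pinwheel scheduling is a sequence $A=(a_i)_{i\in[k]}$ of real numbers $a_i\ge1$, the \emph{periods} of $k$ tasks. A \emph{schedule} $S\colon\Z\to[k]$ assigns a task to every day. It is \emph{valid} for $A$ if
\begin{quote}
for all $i\in[k]$ and $l\in\N$, every block of $\lceil la_i\rceil$ consecutive days contains at least $l$ days assigned to $i$,
\end{quote}
and $A$ is \emph{schedulable} if it has a valid schedule. The problem is due to \citet{Holte} for integer periods and to \citet{Kawamura} for real ones. We call $r_i=1/a_i$ the \emph{frequency} of task $i$ and $D(A)=\sum_i r_i$ the \emph{density} of $A$. A schedule that repeats a word $W$ forever is \emph{periodic}, and its \emph{length} is the length of $W$.

The theory of integer periods rests on finiteness. Each instance has a finite state graph, so schedulability is decidable and periodic schedules suffice. For each $k$, finitely many schedules, which form a \emph{Pareto surface}, serve all schedulable instances \citep{GSW}.

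\citet*{FMO} proved that density at most $\frac56$ suffices for three distinct real periods. They used six periodic schedules and one schedule, built from Beatty sequences, that varies with the instance. They asked for a general framework that would do for real periods what Pareto surfaces do for integers. We show that the two kinds of schedule in their proof, once the second is given finite memory, account for every schedulable instance.

Call two \emph{irrational} periods $a$ and $b$ \emph{complementary} if
\[
\frac ma+\frac nb=1\qquad\text{for some } m,n\in\N .
\]
Here $m<a$ and $n<b$, so only finitely many equations are involved. For $0<\rho<1$ let $x^\rho$ be the binary sequence
\[
x^\rho_t=\lfloor t\rho\rfloor-\lfloor(t-1)\rho\rfloor\qquad(t\in\Z),
\]
which is a Sturmian word when $\rho$ is irrational. A \emph{controller} consists of a finite set $Q$, an integer $R\ge0$ and a map $f\colon Q\times\{0,1\}^{R+1}\to Q\times[k]$. It \emph{produces $S$ at slope $\rho$} if there are states $q_t\in Q$ with
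\[
f(q_{t-1},\,x^\rho_t\cdots x^\rho_{t+R})=(q_t,S(t))\qquad\text{for all } t\in\Z .
\]
Our main theorem has no restriction on the number of tasks or on the density.

\begin{theorem}\label{thm:main}
Let $A$ be a schedulable instance. If no two periods of $A$ are complementary, then $A$ has a periodic valid schedule. If $A$ has no periodic valid schedule, then it has a valid schedule produced by a controller at an irrational slope, and this slope is an integer multiple of one of the frequencies.
\end{theorem}

No pair of values can be removed from the exception.

\begin{corollary}\label{cor:sharp}
For a set $P\subseteq[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every schedulable instance with periods in $P$, repetitions allowed, has a periodic valid schedule.
\item[(ii)] No two elements of $P$ are complementary.
\end{enumerate}
\end{corollary}

Aperiodicity can also be forced below density $1$. We will see that $(\frac{5+\sqrt5}{4},2\sqrt5,5)$, of density $0.976\ldots$, is schedulable but has no periodic valid schedule.

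The proof of Theorem~\ref{thm:main} gives a finite horizon: an instance that can be served for that many days can be served forever. For algebraic periods the horizon is computable. We assume that each period is given by the list of coefficients of its minimal polynomial and by a rational isolating interval, all in binary.

\begin{theorem}\label{thm:decide}
Schedulability is decidable for instances with real algebraic periods, in time bounded by a tower of $O(k)$ exponentials of the input size. On such instances without complementary periods, it is in $\mathrm{EXPSPACE}$. If, in addition, at most a fixed number of tasks have irrational periods that are rational multiples of one another, it is $\mathrm{PSPACE}$-complete.
\end{theorem}

The hardness in the last sentence is inherited from integer periods \citep{Fotakis}. Our contribution is the upper bounds.

Two further theorems describe what replaces the Pareto surface. Call a schedulable instance \emph{minimal} if no period can be decreased without losing schedulability. One might expect the minimal instances to form a set of dimension $k-1$. In fact the dimension is at most one.

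\begin{theorem}\label{thm:segments}
For each $k$ there is a countable family of line segments in $(0,1]^k$ with rational endpoints, single points included, such that an instance is schedulable if and only if its frequency vector is coordinatewise at most some point of one of them. In a minimal instance, either all periods are rational, or there is an irrational $\rho\in(0,1)$ such that every irrational period is an integer multiple of $1/\rho$ or of $1/(1-\rho)$.
\end{theorem}

For $M\in\N$ and $0<\eta\le\frac12$, call an instance \emph{$(M,\eta)$-separated} if its periods are at most $M$ and
\[
\|mr_i+nr_j\|\ge\eta\quad\text{for all } i\ne j \text{ and all integers } m,n \text{ with } 0<\max(|m|,|n|)\le8M^3 .
\]
Here $\|\cdot\|$ is the distance to the nearest integer. The condition removes from $[1/M,1]^k$ a neighborhood of finitely many hyperplanes, of volume at most $k^2(16M^3+1)^2\eta$.

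\begin{theorem}\label{thm:separated}
Every schedulable $(M,\eta)$-separated instance with $k\ge2$ tasks has a periodic valid schedule of length at most $k\lceil32M^3/\eta\rceil^{k-1}$. Hence, for fixed $k$, $M$ and $\eta$, finitely many schedules serve all of these instances.
\end{theorem}

\subsection{Previous Results}

\paragraph{Integer periods.}
\citet{Holte} showed that every schedulable instance has a periodic valid schedule and that schedulability is in PSPACE. Their argument carries over to rational periods. \citet{Fotakis} proved PSPACE-completeness for an explicit list of integer periods in binary. Finite Pareto surfaces are due to \citet{GSW}, and \citet{Kawamura} proved that density at most $\frac56$ implies schedulability.

\paragraph{Real periods.}
We use the following result for our examples.

\begin{theorem}[\citealp{Kawamura}]\label{thm:two}
Every instance with at most two distinct period values and density at most $1$ is schedulable.
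\end{theorem}

\citet{FMO} conjectured that the bound $\frac56$ holds for all real periods. This was proved by \citet*{FGOW}, who also report proofs by the Nuntiatio Collective and by Fetik. The schedules of \citet{FGOW} are periodic, and they obtain periodic schedules up to density $\frac{17}{20}$ when all periods are at least $4$. They also determine the set of instances served by a given periodic schedule. These density results concern ranges in which every instance is schedulable. At higher densities we know of no earlier general periodicity criterion or decision procedure for irrational periods.

\paragraph{Other related work.}
Three ideas in our proof come from elsewhere. The first goes back to \citet{Skolem}: two Beatty sequences with irrational moduli can be disjoint only if the moduli have a rational ratio or are complementary in our sense. Lemma~\ref{lem:pair} is a quantitative form of this fact. \citet{Graham} went on to describe all partitions of the integers into irrational Beatty sequences, and \citet{Hubert} described the aperiodic balanced words. Those results correspond to density exactly $1$ and are the closest predecessors of Theorems~\ref{thm:main} and~\ref{thm:segments}. Below density $1$, tasks need not follow Beatty sequences at all.

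The second idea is to separate large counters from small ones, as \citet{Rackoff} did for vector addition systems (Lemma~\ref{lem:scale}). The third is that a finite automaton stabilizes on a uniformly recurrent word, which is familiar from the theory of almost periodic sequences; see \citet{MSU} (Lemma~\ref{lem:automaton}). We prove all three in the forms that we need.

\section{A Warm-Up: Case of Separated Periods}\label{sec:warm}

We first prove Theorem~\ref{thm:separated}. The three lemmas of this section hold for arbitrary instances and are used again later.

For a word $u$, let $|u|$ be its length and $|u|_i$ the number of occurrences of $i$. A \emph{factor} is a block of consecutive letters, and $\{x\}$ is the fractional part of $x$. An integer $h$ satisfies $h\ge\lceil la_i\rceil$ exactly when $l\le\lfloor hr_i\rfloor$. So a schedule is valid if and only if every finite factor $u$ satisfies $|u|_i\ge\lfloor r_i|u|\rfloor$, that is,
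\begin{equation}\label{eq:valid}
r_i|u|-|u|_i<1\qquad(i\in[k]).
\end{equation}
We call any word \emph{valid} if its finite factors satisfy \eqref{eq:valid}. By K\H{o}nig's lemma, $A$ is schedulable if and only if it has valid words of all lengths.

Along a word $w=w_1w_2\cdots$, define the \emph{backlog} of task $i$ by $b_i(0)=0$ and
\begin{equation}\label{eq:backlog}
b_i(t)=\max\bigl(0,\;b_i(t-1)+r_i-[w_t=i]\bigr),
\end{equation}
where the bracket is $1$ if $w_t=i$ and $0$ otherwise. This is the usual recursion for the length of a queue. By induction, $b_i(t)$ is the maximum of $r_i|u|-|u|_i$ over all suffixes $u$ of $w_1\cdots w_t$, including the empty one. Hence $w$ is valid if and only if the vector $b(t)=(b_i(t))_i$ stays in $[0,1)^k$. The recursion is monotone in its starting value. So if it stays below $1$ from any nonnegative starting value, then \eqref{eq:valid} holds for task $i$.

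\begin{lemma}\label{lem:cycle}
If $w$ is valid and $b(t')\le b(t)$ coordinatewise for some $t<t'$, then repeating $w_{t+1}\cdots w_{t'}$ gives a valid schedule.
\end{lemma}
\begin{proof}
Start \eqref{eq:backlog} at $b(t)$. By monotonicity, every repetition begins at a vector at most $b(t)$ and stays in $[0,1)^k$.
\end{proof}

The \emph{age} of task $i$ at time $t$ is $t-\max\{s\le t: b_i(s)=0\}$. The task is \emph{tight} on the interval $[s,s']$, of length $s'-s$, if $b_i(t)>0$ for $s<t\le s'$. A tight task follows a rotation of the circle.

\begin{lemma}\label{lem:tight}
Let task $i$ be tight on $[s,s']$ in a valid word, and let $1\le h\le s'-s$. Then $b_i(s+h)=\{b_i(s)+hr_i\}$, and $i$ is performed $\lfloor b_i(s)+hr_i\rfloor$ times on days $s+1,\dots,s+h$. It is performed on day $s+h$ if and only if $b_i(s+h)<r_i$.
\end{lemma}
\begin{proof}
The maximum in \eqref{eq:backlog} is always attained by its second term. So $b_i(s+h)$ equals $b_i(s)+hr_i$ minus the number of performances. All claims now follow because backlogs lie in $[0,1)$.
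\end{proof}

In particular, a task of age $s$ has backlog $\{sr_i\}$. If $a_i$ is rational, its age is therefore always less than the numerator of $a_i$.

To force two tight tasks onto the same day, we use a standard quantitative form of Kronecker's theorem.

\begin{lemma}\label{lem:kronecker}
Let $\omega,z\in\R^2$, let $0<\varepsilon,\eta\le\frac12$, and put $H=\lceil\varepsilon^{-3}\rceil$. Suppose that for every $v\in\Z^2$ with $|v|_\infty\le H$, either $\|v\cdot\omega\|\ge\eta$, or both $v\cdot\omega$ and $v\cdot z$ are integers. Then some integer $t$ with $1\le t\le\lceil4H/\eta\rceil$ satisfies $\|t\omega_1-z_1\|<\varepsilon$ and $\|t\omega_2-z_2\|<\varepsilon$.
\end{lemma}
\begin{proof}
Expand
\[
\Phi(y)=(\cos\pi y_1\cos\pi y_2)^{2H}=\sum_{|v|_\infty\le H}c_v\,e^{2\pi\mathrm{i}\,v\cdot y}.
\]
The coefficients are nonnegative, they sum to $1$, and $c_0=\bigl(\binom{2H}{H}4^{-H}\bigr)^2\ge\frac1{4H}$. Put $N=\lceil4H/\eta\rceil$ and average $\Phi(t\omega-z)$ over $t\in[N]$. A term with $\|v\cdot\omega\|\ge\eta$ is a geometric sum and contributes at most $c_v/(2N\eta)$ in absolute value. Every other term contributes $c_v$. So the average is at least $\frac1{4H}-\frac1{8H}=\frac1{8H}$. On the other hand, if $\|y_1\|\ge\varepsilon$ or $\|y_2\|\ge\varepsilon$, then
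\[
\Phi(y)\le e^{-\pi^2\varepsilon^2H}\le e^{-\pi^2H^{1/3}}\le\frac{6}{\pi^6H}<\frac1{8H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Put $C=\lceil32M^3/\eta\rceil$. Suppose that distinct tasks $i$ and $j$ are tight on $[s,s+C]$ in a valid word. Apply Lemma~\ref{lem:kronecker} with
\[
\omega=(r_i,r_j),\qquad z=\bigl(\tfrac{r_i}2-b_i(s),\,\tfrac{r_j}2-b_j(s)\bigr),\qquad\varepsilon=\tfrac1{2M}.
\]
It gives a day with $b_i<r_i$ and $b_j<r_j$. By Lemma~\ref{lem:tight} both tasks are performed on that day, which is impossible. So at any time at most one task has age $C$ or more.

Let the \emph{type} of a time consist of the first task of maximum age together with the ages of all other tasks. There are at most $kC^{k-1}$ types. At two times of the same type, the backlog vectors differ in at most one coordinate, so they are comparable.

Take an infinite valid word, and suppose that Lemma~\ref{lem:cycle} never applies. Then the backlog vectors are all distinct, and those of each type form an increasing sequence. So the values of each $b_i$ have only finitely many accumulation points. Since the vectors are distinct, some task $i$ has unbounded age. Its period is irrational and its backlog takes all the values $\{sr_i\}$, $s\in\N$, which are dense in $[0,1]$. This contradiction shows that a periodic valid schedule exists.

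Let $W$ be the repeating word of a shortest one, let $p=|W|$, and consider $WWW\cdots$. Applying \eqref{eq:valid} to high powers of $W$ gives $|W|_i\ge r_ip$. So the maximum defining $b_i(t)$ is attained by a suffix shorter than $p$, and $b(t+p)=b(t)$ for $t\ge p$. If $p>kC^{k-1}$, two times $p\le t<t'<2p$ have the same type. Then $b(t')\le b(t)$ or $b(t+p)\le b(t')$. In both cases Lemma~\ref{lem:cycle} gives a shorter periodic valid schedule, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In general, several tasks can stay tight together forever. The following lemma handles all the ways in which this can happen. Theorem~\ref{thm:main} follows from it at once, because in case~(II) a period from $T_0$ and a period from $T_1$ are complementary.

\begin{lemma}\label{lem:key}
For every instance $A$ there is an integer $K(A)$ such that, if $A$ has a valid word of length $K(A)$, then at least one of the following holds.

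(I) $A$ has a periodic valid schedule.

(II) There are an irrational $\rho\in(0,1)$, disjoint nonempty sets $T_0,T_1\subseteq[k]$ and positive integers $d_i$ with
\begin{equation}\label{eq:rho}
r_i=\rho/d_i\quad(i\in T_1),\qquad r_i=(1-\rho)/d_i\quad(i\in T_0).
\end{equation}
Moreover, there are rational numbers $r_i'\in[r_i,1]$ for the other tasks, a closed interval $I\subset(0,1)$ with rational endpoints that contains $\rho$, and a controller with this property: at every slope $\rho'\in I$, it produces a schedule that is valid for the frequencies
\begin{equation}\label{eq:segment}
\rho'/d_i\quad(i\in T_1),\qquad(1-\rho')/d_i\quad(i\in T_0),\qquad r_i'\quad(i\notin T_0\cup T_1).
\end{equation}

In particular, $A$ is schedulable if and only if it has a valid word of length $K(A)$.
\end{lemma}

We will find a long interval on which some tasks are tight and all others have small ages. If the tight tasks have rational ratios, their backlogs can be seen to decrease together, and we obtain~(I). Otherwise they all follow one Sturmian word. The remaining tasks then form a finite automaton that reads a long factor of this word, and we show that it can read the whole word.

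Fix $A$ and put $M=\lceil\max_i a_i\rceil$. A task is \emph{irrational} if its period is. Two irrational tasks are \emph{complementary} if their periods are, and \emph{parallel} if $mr_i=nr_j$ for some $m,n\in[M]$. A set of irrational tasks is \emph{compatible} if any two of its members are parallel or complementary.

We keep the constants explicit for use in Section~\ref{sec:consequences}. Let $\eta(H)$ be the minimum of $\frac12$ and all nonzero values $\|mr_i+nr_j\|$ with $i,j\in[k]$ and integers $|m|,|n|\le H$. For irrational $\alpha$ let $\mu(\alpha,H)=\min_{h\in[H]}\|h\alpha\|$. Define
\[
\tau(\varepsilon)=\Bigl\lceil\frac{4H}{\eta(H)}\Bigr\rceil\ \text{ with } H=\lceil\varepsilon^{-3}\rceil,
\qquad
\kappa(\alpha,\delta)=\Bigl\lceil\frac{4H}{\mu(\alpha,H)}\Bigr\rceil\ \text{ with } H=\lceil8\delta^{-3}\rceil .
\]
By Lemma~\ref{lem:kronecker} with $\omega=(\alpha,0)$ and $z_2=0$, every open interval of length $\delta\le1$ contains, modulo $1$, a point $t\alpha$ with $1\le t\le\kappa(\alpha,\delta)$. Finally, put
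\[
H_0=8M^3,\qquad\varepsilon_0=\frac{\eta(H_0)}{4H_0},\qquad C=\tau(\varepsilon_0).
\]

\begin{lemma}\label{lem:pair}
Let $i$ and $j$ be distinct irrational tasks in a valid word.
\begin{enumerate}
\item[(i)] If both are tight on $[s,s+C]$, then they are parallel or complementary.
\item[(ii)] Let $mr_i+nr_j=1$ with $m,n\in\N$, and let $0<\delta\le\frac12$. If both tasks are tight on $[s,s+\tau(\frac{\delta}{2M})]$, then $\|mb_i(s)+nb_j(s)\|<\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=(r_i,r_j)$, $\beta=(b_i(s),b_j(s))$ and $\Lambda=\{v\in\Z^2:v\cdot\omega\in\Z\}$. Both frequencies are irrational. So $\Lambda$ has rank at most one, and its nonzero vectors have no zero coordinate. For $0<\varepsilon\le\frac1{2M}$ let
\[
B_\varepsilon=[\varepsilon,r_i-\varepsilon]\times[\varepsilon,r_j-\varepsilon].
\]
Suppose that some $y\in B_\varepsilon$ satisfies
\begin{equation}\label{eq:hit}
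v\cdot(y-\beta)\in\Z\qquad\text{for all } v\in\Lambda \text{ with } |v|_\infty\le\lceil\varepsilon^{-3}\rceil .
\end{equation}
Then $i$ and $j$ are not both tight on $[s,s+\tau(\varepsilon)]$. Indeed, Lemma~\ref{lem:kronecker} with $z=y-\beta$ would give a day with $b_i<r_i$ and $b_j<r_j$, and both tasks would be performed on it.

(i) Note that $\varepsilon_0\le\frac1{2M}$ and $C\ge\tau(\frac1{2M})$. If $\Lambda$ had no nonzero vector of norm at most $H_0$, then \eqref{eq:hit} would hold trivially for $\varepsilon=\frac1{2M}$. So $\Lambda$ is generated by a nonzero vector $v=(m,n)$ with $|v|_\infty\le H_0$.

Put $\lambda=|m|r_i+|n|r_j$. If $\lambda>1$, then $\lambda-1\ge\eta(H_0)$. The map $y\mapsto v\cdot y$ then sends $B_{\varepsilon_0}$ onto a closed interval of length $\lambda-2\varepsilon_0(|m|+|n|)\ge1$. So some $y\in B_{\varepsilon_0}$ satisfies \eqref{eq:hit}, a contradiction. Thus $\lambda\le1$, and the integer $mr_i+nr_j$ is $0$ or $\pm1$. If it is $0$, then $|m|r_i=|n|r_j\le1$ and the tasks are parallel. If it is $\pm1$, then $m$ and $n$ have the same sign and the tasks are complementary.

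(ii) The vector $v=(m,n)$ generates $\Lambda$, because $v\cdot\omega=1$. Put $\varepsilon=\frac\delta{2M}$. The map $y\mapsto v\cdot y$ sends $B_\varepsilon$ onto $[\varepsilon(m+n),1-\varepsilon(m+n)]$, which contains $[\delta,1-\delta]$ because $m,n\le M$. If $\|v\cdot\beta\|\ge\delta$, then some $y\in B_\varepsilon$ satisfies \eqref{eq:hit}, a contradiction.
\end{proof}

An \emph{$L$-stretch with tight set $T$} is an interval of times on which the tasks of a compatible set $T$ are tight, while every other task has age less than $L$ at every time. The set $T$ may be empty. Let $c$ be the largest size of a compatible set. Let $L_0$ be the maximum of $2$, $M$, $C$ and the numerators of the rational periods.

\begin{lemma}\label{lem:scale}
Let $F\colon\N\to\N$ be any function and put $L_{h+1}=L_h+F(L_h)$. Every valid word of length $L_{c+1}$ has an $L$-stretch of length $F(L)$ for some $L\in\{L_0,\dots,L_c\}$.
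\end{lemma}
\begin{proof}
Say that $j\in\{0,\dots,c+1\}$ is \emph{attained} if, at some time $t\ge L_{c+1-j}$, there are $j$ irrational tasks of age at least $L_{c+1-j}$. Such tasks form a compatible set by Lemma~\ref{lem:pair}(i). So $c+1$ is not attained, whereas $0$ is.

Let $j$ be the largest attained number, with time $t$ and task set $T$, and put $L=L_{c-j}$. The tasks of $T$ are tight on $[t-F(L),t]$. Throughout this interval, the time and their ages are at least $L$. If another irrational task had age at least $L$ at one of these times, then $j+1$ would be attained. Rational tasks always have age less than $L_0$.
\end{proof}

\begin{lemma}\label{lem:parallel}
For every $L$ there is an integer $F_1(L)$ with the following property. If a valid word has an $L$-stretch of length $F_1(L)$ whose tight set contains no complementary pair, then $A$ has a periodic valid schedule.
\end{lemma}
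\begin{proof}
Let $T$ be the tight set, and put $\nu=L^k$ and $J=(k+1)\nu$. On the stretch, the vector $(b_i)_{i\notin T}$ takes at most $\nu$ values. If $T$ is empty, a stretch of length $J$ repeats a backlog vector, and Lemma~\ref{lem:cycle} applies.

Otherwise fix $i_0\in T$. For $i\in T$ write $r_i=(m_i/n_i)r_{i_0}$ with $m_i,n_i\in[M]$, and put $\sigma=r_{i_0}/\prod_{i\in T}n_i$. Then $r_i=g_i\sigma$ with $g_i\in[M^k]$. Choose a positive integer $d\le\kappa(\sigma,\frac1{JM^k})$ such that $d\sigma\equiv-\delta\pmod1$ for some $0<\delta<\frac1{JM^k}$. We define $F_1(L)$ as the maximum of $J$ and of the numbers $J\kappa(\sigma,\frac1{JM^k})$ over all possible $T$.

Let the stretch begin at $s$. By Lemma~\ref{lem:tight},
\[
b_i(s+hd)=\{b_i(s)-hg_i\delta\}\qquad(i\in T,\ 0\le h\le J).
\]
Since $Jg_i\delta<1$, this sequence decreases at all of its $J$ steps except at most one. Divide the steps into $k+1$ consecutive groups of $\nu$. In some group, the backlogs of all tasks in $T$ decrease at every step. Two of the $\nu+1$ times of that group have the same backlogs outside $T$. Lemma~\ref{lem:cycle} applies to these two times.
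\end{proof}

We turn to tight sets that contain a complementary pair. Let $\cL_\rho$ be the set of finite binary words all of whose factors $u$ satisfy $\bigl||u|_1-\rho|u|\bigr|<1$. For every $\theta$, it contains all finite factors of the sequence $(\lfloor\theta+t\rho\rfloor-\lfloor\theta+(t-1)\rho\rfloor)_t$.

\begin{lemma}\label{lem:lock}
Let $T$ be a compatible set that contains a complementary pair. Then $T$ splits into nonempty sets $T_0$ and $T_1$ that satisfy \eqref{eq:rho} for an irrational $\rho\in(0,1)$ and integers $d_i\in[M]$.

Moreover, let $N\in\N$ and $\delta=\mu(\rho,2N+1)/5$. Suppose that in a valid word the tasks of $T$ are tight on an interval of length
\begin{equation}\label{eq:locklength}
\max\bigl(2N+1,\ \tau(\tfrac\delta{2M})\bigr).
\end{equation}
Then there are a subinterval $[s,s+N]$, a word $x_1\cdots x_N\in\cL_\rho$ and integers $\gamma_i$ such that, for $e\in\{0,1\}$, $i\in T_e$ and $h\in[N]$, task $i$ is performed on day $s+h$ if and only if
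\[
x_h=e\quad\text{and}\quad\gamma_i+|x_1\cdots x_h|_e\equiv0\pmod{d_i}.
\]
\end{lemma}
\begin{proof}
Fix a complementary pair $i_1,i_0\in T$. Every $r_i$ with $i\in T$ has a unique expression $p_i+q_ir_{i_1}$ with $p_i,q_i\in\Q$, and $q_i\ne0$. The coefficients $q_i$ of parallel tasks have equal signs, and those of complementary tasks have opposite signs. Let $T_1$ and $T_0$ consist of the tasks with $q_i>0$ and $q_i<0$, respectively. Then $i_1\in T_1$ and $i_0\in T_0$. Two tasks in the same part are parallel, and two tasks in different parts are complementary.

The numbers $r_{i_1}$ and $r_{i_0}$ are linearly independent over $\Q$, since their span contains both $1$ and an irrational number. For $i\in T_1$ and $j\in T_0$, the equation $1=mr_i+nr_j$ is therefore the unique decomposition of $1$ in $\Q r_{i_1}\oplus\Q r_{i_0}$. So its two summands do not depend on $i$ and $j$. Calling them $\rho$ and $1-\rho$ gives \eqref{eq:rho}, and $d_i\le a_i\le M$.

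For the second part, renumber the times so that the interval begins at $0$. Put $\theta_i=d_ib_i(0)$ for $i\in T_1$ and $\theta_i=-d_ib_i(0)$ for $i\in T_0$. By Lemma~\ref{lem:tight}, the number of performances of $i\in T$ on days $1,\dots,t$ is $\lfloor Y_i(t)/d_i\rfloor$, where
\[
Y_i(t)=\lfloor\theta_i+t\rho\rfloor\quad(i\in T_1),\qquad Y_i(t)=t-\lceil\theta_i+t\rho\rceil\quad(i\in T_0).
\]
Lemma~\ref{lem:pair}(ii) gives $\|\theta_i-\theta_j\|<\delta$ for $i\in T_1$ and $j\in T_0$. With $\theta=\theta_{i_1}$, we obtain $\|\theta_i-\theta\|<2\delta$ for all $i\in T$.

Since $4\delta<\mu(\rho,2N+1)$, at most one integer $t\in[0,2N+1]$ satisfies $\|\theta+t\rho\|\le2\delta$. Choose $s\in\{0,N+1\}$ so that $[s,s+N]$ contains no such $t$. On this interval, each of $\lfloor\theta_i+t\rho\rfloor$ and $\lceil\theta_i+t\rho\rceil$ differs from $\lfloor\theta+t\rho\rfloor$ by a constant. Put
\[
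x_h=\lfloor\theta+(s+h)\rho\rfloor-\lfloor\theta+(s+h-1)\rho\rfloor,\qquad\gamma_i=Y_i(s).
\]
Then $Y_i(s+h)=\gamma_i+|x_1\cdots x_h|_e$ for $i\in T_e$, which proves the claim.
\end{proof}

The last lemma passes from one long word of $\cL_\rho$ to all of them. For irrational $\rho\in(0,1)$ define
\[
\Gamma(m)=m+\kappa\bigl(\rho,\mu(\rho,m)\bigr),\qquad N_0=1,\qquad N_{h+1}=\Gamma(N_h)+1 .
\]

\begin{lemma}\label{lem:automaton}
Let $G$ be a directed graph with at most $\nu$ vertices whose edges are labeled by bits. Let $P(u)$ be the set of vertices at which a walk labeled $u$ begins. Suppose that $P(x)\ne\emptyset$ for some $x\in\cL_\rho$ of length $N_{\nu+1}$. Then there is an $R\in\N$ such that
\[
P(z_0\cdots z_{R-1})=P(z_0\cdots z_R)\ne\emptyset\qquad\text{for all } z_0\cdots z_R\in\cL_\rho .
\]
\end{lemma}
\begin{proof}
We first show that every $u\in\cL_\rho$ of length $\Gamma(m)$ contains every $v\in\cL_\rho$ of length at most $m$. For a nonempty $v\in\cL_\rho$, put $y_t=|v_1\cdots v_t|_1-t\rho$ for $0\le t\le|v|$. The numbers $\theta$ with $\lfloor\theta+t\rho\rfloor=|v_1\cdots v_t|_1$ for all these $t$ form the interval
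\[
\Theta(v)=[\max_ty_t,\ 1+\min_ty_t).
\]
Its length is positive by the definition of $\cL_\rho$. The length is also congruent modulo $1$ to $\pm h\rho$ for some $1\le h\le|v|$, so it is at least $\mu(\rho,|v|)$. Now take $\theta\in\Theta(u)$. For some $t\le\kappa(\rho,\mu(\rho,m))$, the point $\theta+t\rho$ lies in $\Theta(v)$ modulo $1$. Then $u_{t+1}\cdots u_{t+|v|}=v$, as claimed.

It follows that every $v\in\cL_\rho$ of length at most $N_\nu$ is a factor of $x$, and so has $P(v)\ne\emptyset$.

Extending a word to the right can only shrink its set $P$. Let $v^{(0)}$ be the empty word. Given $v^{(h)}$, let $v^{(h+1)}\in\cL_\rho$ be a right extension of length at most $N_{h+1}$ with a strictly smaller set $P$, if there is one. A word $v^{(\nu)}$ would have $P(v^{(\nu)})=\emptyset$. So the process stops at some $v=v^{(h)}$ with $h<\nu$.

Put $R=\Gamma(N_h)=N_{h+1}-1$, and let $z_0\cdots z_R\in\cL_\rho$. We can write $z_0\cdots z_{R-1}=uvu'$. The words $vu'$ and $vu'z_R$ belong to $\cL_\rho$ and have length at most $N_{h+1}$. Since the process stopped, $P(vu')=P(v)=P(vu'z_R)$. For any word $u''$, the set $P(uu'')$ is determined by $u$ and $P(u'')$. Hence $P(uvu')=P(uvu'z_R)$. This set is nonempty because $R+1\le N_\nu$.
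\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For each compatible set that contains a complementary pair, take its slope $\rho$ from Lemma~\ref{lem:lock} and evaluate \eqref{eq:locklength} at $N=N_{\nu+1}$, where $\nu=L^k$. Let $F_2(L)$ be the largest of these values, or $0$ if there is no such set. Apply Lemma~\ref{lem:scale} with $F=\max(F_1,F_2)$, and put $K(A)=L_{c+1}$.

A valid word of length $K(A)$ has an $L$-stretch of length $F(L)$ for some $L\ge L_0$. Let $T$ be its tight set. If $T$ contains no complementary pair, Lemma~\ref{lem:parallel} gives~(I). Otherwise take $T_0$, $T_1$, $\rho$ and $d_i$ from Lemma~\ref{lem:lock}. We prove~(II).

\emph{The graph.} A vertex of $G$ assigns to each $i\notin T$ a backlog of the form $\{sr_i\}$ with $0\le s<L$, and to each $i\in T$ a counter modulo $d_i$. Since $d_i\le M\le L$, there are at most $\nu$ vertices. There is an edge from one vertex to another, with label $e\in\{0,1\}$ and output $j\in[k]$, when the following hold.
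\begin{itemize}
\item The backlogs change by one step of \eqref{eq:backlog} in which $j$ is performed.
\item The counters of $T_e$ increase by one, and those of $T_{1-e}$ do not change.
\item Every $i\in T_e$ whose new counter is $0$ equals $j$.
\end{itemize}
By Lemma~\ref{lem:lock}, the stretch yields a walk in $G$ labeled by a word of $\cL_\rho$ of length $N_{\nu+1}$. Let $R$ be given by Lemma~\ref{lem:automaton}.

\emph{The controller.} Its states are the vertices of $G$. For $q\in P(z_0\cdots z_R)$, choose an edge labeled $z_0$ from $q$ to a vertex of $P(z_1\cdots z_R)$. Let $f(q,z_0\cdots z_R)$ consist of that vertex and the output of the edge. Define $f$ arbitrarily elsewhere.

Choose a closed interval $I\ni\rho$ with rational endpoints such that $\lfloor h\rho\rfloor<h\rho'<\lceil h\rho\rceil$ for all $\rho'\in I$ and $h\in[R+1]$. Fix $\rho'\in I$ and write $x=x^{\rho'}$. Every factor of $x$ of length $R+1$ lies in $\cL_\rho$. So the sets $P(x_t\cdots x_{t+R})$ are nonempty, and from a state in $P(x_t\cdots x_{t+R})$ the controller moves along an edge into
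\[
P(x_{t+1}\cdots x_{t+R})=P(x_{t+1}\cdots x_{t+R+1}).
\]
It can thus be started on any day and then follows edges of $G$ forever. By K\H{o}nig's lemma there is such a run indexed by all of $\Z$. Let $S$ be its output.

\emph{Validity for tasks in $T$.} Any $h$ consecutive letters of $x$ include at least $\lfloor h\rho'\rfloor$ ones. A task $i\in T_1$ is performed at every $d_i$th one, hence at least $\lfloor h\rho'/d_i\rfloor$ times. For $T_0$, count zeros and replace $\rho'$ by $1-\rho'$.

\emph{Validity for the other tasks.} Along the run, the backlog of $i\notin T$ obeys \eqref{eq:backlog} and stays below $1$. If $r_i$ is rational, we take $r_i'=r_i$ and are done. To treat irrational $r_i$, consider a step of \eqref{eq:backlog} from the value $\{sr_i\}$. Put $\Delta=\lfloor(s+1)r_i\rfloor-\lfloor sr_i\rfloor$, and let $\chi$ be $1$ if $i$ is performed and $0$ otherwise. The new backlog is
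\begin{equation}\label{eq:step}
\begin{cases}
\text{at least }1&\text{if }\chi<\Delta,\\
\{(s+1)r_i\}&\text{if }\chi=\Delta,\\
0&\text{if }\chi>\Delta.
\end{cases}
\end{equation}
For irrational $r_i$, the value $\{sr_i\}$ determines $s$. Choose a rational $r_i'>r_i$ with $\lfloor sr_i'\rfloor=\lfloor sr_i\rfloor$ for $s\in[L]$. Then $r_i'<1$, and $\Delta$ is the same for $r_i'$ as for $r_i$ whenever $s<L$. By \eqref{eq:step}, replacing each backlog $\{sr_i\}$ of the run by $\{sr_i'\}$ gives a solution of \eqref{eq:backlog} for the frequency $r_i'$ that stays below $1$.

Thus $S$ is valid for the frequencies \eqref{eq:segment}. For $\rho'=\rho$ these are at least the frequencies of $A$, so $S$ is then valid for $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:main} shows that (ii) implies (i). Conversely, let $a,b\in P$ be irrational with $m/a+n/b=1$. The instance with $m$ copies of $a$ and $n$ copies of $b$ is schedulable by Theorem~\ref{thm:two}. A periodic valid schedule would give each task a rational share of the days that is at least its frequency, and hence strictly larger. These shares would sum to more than $1$.
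\end{proof}

We now check the example $(\frac{5+\sqrt5}4,2\sqrt5,5)$. Here $r_1=1-1/\sqrt5$ and $r_1+2r_2=1$. Since $5>2\sqrt5$, Theorem~\ref{thm:two} applied to $(a_1,a_2,a_2)$ shows that the instance is schedulable.

In a valid schedule, task~1 occupies at least $\lfloor6r_1\rfloor=3$ of any six consecutive days. So four successive days not assigned to task~1 span at least seven days, and at least five days lie strictly between the first and the last. Tasks~2 and~3 must both appear among those days, so they occupy the two middle days of the four. Hence tasks~2 and~3 alternate. In a periodic schedule the shares $f_i$ of the tasks would satisfy $f_1+2f_2=1$, $f_1>r_1$ and $f_2>r_2$, which is impossible.

\section{Proofs of Theorems~\ref{thm:decide} and~\ref{thm:segments}}\label{sec:consequences}

For Theorem~\ref{thm:decide} it remains to bound $K(A)$. We use Liouville's inequality: a nonzero algebraic number $\xi$ of degree $d$ and absolute logarithmic height $\mathrm h(\xi)$ satisfies $|\xi|\ge e^{-d\,\mathrm h(\xi)}$. We also use the rules
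\[
\mathrm h(\xi+\xi')\le\mathrm h(\xi)+\mathrm h(\xi')+\log2,\qquad\mathrm h(\xi\xi')\le\mathrm h(\xi)+\mathrm h(\xi'),\qquad\mathrm h(1/\xi)=\mathrm h(\xi).
\]
See \citet[Chapter~3]{Waldschmidt}.

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
Let $\ell$ be the input size. Then $k\le\ell$, each period has degree at most $\ell$ and height $O(\ell)$, and $M$ and the numerators of the rational periods are at most $2^{O(\ell)}$. The numbers $\sigma$ and $\rho$ of Section~\ref{sec:main} are rational multiples of some $r_i$, by a fraction whose numerator and denominator are at most $M^k$. For these numbers $\alpha$, Liouville's inequality gives
\[
\eta(H),\ \mu(\alpha,H)\ \ge\ (2H)^{-\mathrm{poly}(\ell)},
\qquad\text{and hence}\qquad
\tau(\varepsilon),\ \kappa(\alpha,\varepsilon)\ \le\ (2/\varepsilon)^{\mathrm{poly}(\ell)} .
\]
In particular, $2N_{h+1}\le(2N_h)^{\mathrm{poly}(\ell)}$, and \eqref{eq:locklength} is at most $(2N)^{\mathrm{poly}(\ell)}$. Substituting into the definitions, we find a fixed polynomial $E=E(\ell)$ such that, for $L\ge L_0$,
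\begin{equation}\label{eq:bounds}
L_0\le2^E,\qquad L+F_1(L)\le L^E,\qquad F_2(L)\le2^{E^{L^k+2}} .
\end{equation}
The horizon $K(A)$ arises from $L_0$ by $c+1\le k+1$ applications of $L\mapsto L+F(L)$. So \eqref{eq:bounds} gives a computable bound $K\ge K(A)$, which is a tower of $O(k)$ exponentials of $\ell$. By Lemma~\ref{lem:key}, $A$ is schedulable if and only if it has a valid word of length $K$.

A nondeterministic algorithm can guess such a word letter by letter. It stores the current day and, for each task, an integer $s\le K$ such that the backlog is $\{sr_i\}$. It updates these integers by \eqref{eq:step}, which holds for rational frequencies too. Each update needs only $\lfloor sr_i\rfloor$ and $\lfloor(s+1)r_i\rfloor$, and exact arithmetic with algebraic numbers finds them in time polynomial in $\ell+\log K$. By Savitch's theorem, schedulability is decidable in deterministic space polynomial in $\ell+\log K$. This proves the first claim.

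If there are no complementary periods, then $F_2=0$, and \eqref{eq:bounds} gives $K(A)\le2^{E^{c+2}}$. Since $c\le\ell$, exponential space suffices. In this case the periods in a compatible set are rational multiples of one another. So under the last assumption of the theorem, $c$ is bounded and polynomial space suffices. That class contains all integer instances, for which the problem is PSPACE-hard \citep{Fotakis}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segments}]
Take the family of all segments with rational endpoints in $(0,1]^k$ that consist entirely of frequency vectors of schedulable instances. Lowering frequencies preserves validity, so every instance below a point of the family is schedulable.

Conversely, let $A$ be schedulable and apply Lemma~\ref{lem:key}. In case~(II), the vectors \eqref{eq:segment} with $\rho'\in I$ form a segment of the family. Its point with $\rho'=\rho$ is at least $(r_i)_i$.

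In case~(I), let the schedule repeat a word $W$ of length $p$. We raise each irrational frequency to a rational one, as in \citet{FGOW}. For irrational $r_i$ we have $r_i<|W|_i/p$. Choose a rational $r_i'\in(r_i,|W|_i/p]$ so close to $r_i$ that \eqref{eq:valid} remains true for the finitely many factors shorter than $p$. Lengthening a factor by $p$ days does not increase $r_i'|u|-|u|_i$, so \eqref{eq:valid} remains true for all factors. This gives a rational point of the family that is at least $(r_i)_i$.

If $A$ is minimal, its frequency vector equals the point just found. In case~(I) all periods are then rational. In case~(II) the irrational periods are exactly those in \eqref{eq:rho}.
\end{proof}

\section{Future Work}

The two cases of Lemma~\ref{lem:key} can hold together. So for algebraic instances with complementary periods, our results decide whether a valid schedule exists, but not whether a periodic one does. We leave that question open. We also do not know whether irrational periods make the problem harder than PSPACE. The tower in Theorem~\ref{thm:decide} comes from iterating the bound of Lemma~\ref{lem:automaton}, and we have no matching lower bound.

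It would also be interesting to find the infimum of the densities of schedulable instances that have no periodic valid schedule. It is at least $\frac56$ by \citet{FGOW}, and the example in Section~\ref{sec:main} shows that it is less than $0.977$.

\end{document}
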